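# Determinism is no obstacle to the Hungarian embedding

Claude

*Autonomous unpublished manuscript*

### Expanding maps with smooth full branches whose empirical process has a Gaussian coupling with the optimal i.i.d. rate

**Abstract**

Consider an expanding interval map with finitely many full $C^3$ branches, started from its invariant density. For each $n$, the empirical process of $n$ iterates is coupled with its Gaussian limit so that the uniform error is $O(\log n/\sqrt n)$ with probability tending to one. This is the Komlós–Major–Tusnády rate for independent data, and it cannot be improved. For conjugates of maps with full affine branches, such as the $r$-adic maps, the exponential inequality of Komlós, Major and Tusnády holds as well.

KEYWORDS : Strong approximation, Empirical process, Expanding maps, Periodic orbits, Nonparametric density estimation.

This paper shows that, for a class of chaotic maps, the empirical process of one orbit approaches its Gaussian limit as fast as that of an independent sample.

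Let $A=\{1,\dots,r\}$ with $r\ge2$. Cut $[0,1]$ into closed intervals $I_1,\dots,I_r$, numbered from left to right. Let $\psi_a:[0,1]\to I_a$ be $C^3$ diffeomorphisms, increasing or decreasing, such that the functions $p_a=|\psi_a'|$ add up to $1$. Let $S=\psi_a^{-1}$ on $I_a$, with either choice at a common endpoint. Then $S$ preserves the Lebesgue measure.

A map $T$ of a compact interval is called *admissible* if $S\circ\phi=\phi\circ T$ for such an $S$ and an increasing homeomorphism $\phi$ onto $[0,1]$. It is of *affine type* if the $p_a$ are constant. Any map with finitely many full $C^3$ branches and $\inf|T'|>1$ is admissible: it has a positive $C^2$ invariant density (see Szewc [15]), whose primitive serves as $\phi$. This covers every $C^3$ expanding map of the circle, cut at a fixed point. The conjugates of $x\mapsto rx \bmod 1$ studied by Lardjane [11] are of affine type, as are the tent map and the logistic map $4x(1-x)$.

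Let $X_0$ have distribution function $\phi$, and put $X_i=T(X_{i-1})$, $U_i=\phi(X_i)$ and

$$\alpha_n(t)=n^{-1/2}\sum_{i=0}^{n-1}\big(\mathbf 1\{U_i\le t\}-t\big).$$

We write $\|\cdot\|$ for the supremum norm, $|I|$ for the Lebesgue measure, and $f[I]=f(y)-f(x)$ when $I=[x,y]$. Constants $c,C>0$ and $\theta\in(0,1)$ depend only on $S$ and may change from line to line.

Two known facts about these systems are needed. First, for all intervals $I,I'$ (Hofbauer and Keller [8]),

$$\big|\,|I\cap S^{-k}I'|-|I||I'|\,\big|\le C\theta^k|I'|, \tag{1}$$

whence $\mathbb E\,\alpha_n[I]^2\le C|I|$. This is the bound from which Lardjane [11], in the $r$-adic case, obtained the pointwise i.i.d. rate for the kernel density estimator. Second, $\alpha_n$ converges in law to a continuous centered Gaussian process $\mathbb G$ (see [3, 6]), with $\mathbb G(0)=0$ and

$$\mathbb E\,\mathbb G[I]\mathbb G[I']=|I\cap I'|-|I||I'|+\sum_{k\ge1}\big(|I\cap S^{-k}I'|+|I'\cap S^{-k}I|-2|I||I'|\big). \tag{2}$$

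The error of a coupling of $X_0$ with $\mathbb G$ is measured by

$$\Delta_n=\sqrt n\,\|\alpha_n-\mathbb G\|=\sup_x\Big|\sum_{i=0}^{n-1}\mathbf 1\{X_i\le x\}-n\phi(x)-\sqrt n\,\mathbb G(\phi(x))\Big| .$$

For independent data, Komlós, Major and Tusnády [9] achieved the optimal order $\log n$. For dependent data, the available bounds are much larger. Berkes and Philipp [2] obtained $\sqrt n(\log n)^{-\varepsilon}$. Dedecker, Merlevède and Rio obtained $n^{1/2-\varepsilon}$ under conditions suited to interval maps [4], and $n^{1/3}$ up to logarithms for geometrically $\beta$-mixing sequences [5], a class which excludes our orbits. These three results hold simultaneously for all $n$. Optimal rates are known for partial sums of a single observable [1, 13], but they do not give a joint coupling of all the indicators. To our knowledge, the order $\log n$ has not been reached before for the empirical process of a chaotic map, even for $2x \bmod 1$.

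**Theorem 1** *Let $T$ be admissible. There are a constant $C$ and, for each $n\ge2$, a coupling of $X_0$ with $\mathbb G$ such that*

$$\lim_{n\to\infty}\mathbb P(\Delta_n>C\log n)=0 .$$

*If $T$ is of affine type, then $\mathbb P\big(\Delta_n>C(\log n+x)\big)\le e^{-x}$ for all $n\ge 2$ and $x\ge0$.*

**Theorem 2** *For every admissible $T$, every sequence of couplings and every $c<1/4$, we have $\mathbb P(\Delta_n>c\log n)\to1$.*

As a consequence, the estimator of [11],

$$\phi_n'(x)=\frac1{nh_n}\sum_{i=0}^{n-1}\mathbf 1\{|x-X_i|\le h_n/2\},$$

has the uniform fluctuations found by Stute [14] for independent data, with the same constant.

**Corollary 1** *Let $T$ be admissible with $\phi$ of class $C^1$. If $h_n\to0$ and $nh_n/\log n\to\infty$, then*

$$\sqrt{\frac{nh_n}{2\log(1/h_n)}}\ \|\phi_n'-\mathbb E\phi_n'\|\longrightarrow\|\phi'\|^{1/2}\quad\text{in probability.}$$

The idea is to read the orbit in the order of space instead of the order of time. We close it up into periodic orbits, sort the points, and record the branch from which each point came. The resulting word turns out to behave like a word of independent letters.

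For a word $w=a_1\dots a_k$ of length $|w|=k$, define the cylinder $I_w=\psi_{a_1}\circ\dots\circ\psi_{a_k}[0,1]$ and put $\lambda_w=|I_w|$. By bounded distortion, there is $\rho<1$ such that

$$p_a,\quad \lambda_{aw}/\lambda_w,\quad \lambda_{wa}/\lambda_w\quad\text{all lie in }[c,\rho]. \tag{3}$$

The *division points* of $w$ are the $r+1$ endpoints of the intervals $I_{wa}$. Let $\mathcal D$ be the set of all division points. Each is eventually mapped into $\{0,1\}$, so only $0$ and $1$ can be periodic. For $\delta\le1$, let $\mathcal D(\delta)$ consist of the division points of the words with $\lambda_w\ge\delta$. By (3), consecutive points of $\mathcal D(\delta)$ bound cylinders of length in $[c\delta,\delta)$. Moreover, each point of $\mathcal D(\delta)$ is reached from $0$ or $1$ by applying maps $\psi_a$ without leaving $\mathcal D(\delta)$.

A *configuration* is a multiset $u_1\le\dots\le u_n$ in $[0,1]$ which $S$ maps onto itself, multiplicities included. Its points are periodic. The periodic predecessor of $u_j$ is $\psi_a(u_j)$ for exactly one $a$, which we call the *mark* $b_j$. Put $H(0)=0$ and

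$$H(t)=\tfrac1n\#\{j:u_j\le t\}\ \ (t>0),\qquad B_a(s)=\tfrac1n\#\{j\le ns:b_j=a\}.$$

For $f=(f_a):[0,1]\to\mathbb R^r$, define

$$\Lambda_af(s)=\begin{cases}\sum_{a'<a}f_{a'}(1)+f_a(s)&\text{if }\psi_a\text{ increases},\\ \sum_{a'\le a}f_{a'}(1)-f_a(s)&\text{if }\psi_a\text{ decreases}.\end{cases}$$

With $F_a(s)=\int_0^sp_a$, we have $\Lambda_aF=\psi_a$.

The proof of Theorem 1 rests on the following Lemma. For increasing branches, its bijection is that of Gessel and Reutenauer [7], also known as the extended Burrows–Wheeler transform [12]. A related link between shuffles and interval maps appears in Lalley [10].

**Lemma 1** *For a permutation $\pi$ of $\{1,\dots,n\}$ and $d\in A^n$, the equations $v_{\pi(i)}=\psi_{d_i}(v_i)$ have a unique solution, and it forms a configuration. Each configuration arises from exactly $n!$ pairs $(\pi,d)$. The marks $b=(b_1,\dots,b_n)$ define a bijection from the configurations onto $A^n$, and*

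$$H(\psi_a(t))=\psi_a(H(t))+\Lambda_a(B-F)(H(t)),\qquad t\in\mathcal D. \tag{4}$$

**Proof.** The solution is the fixed point of a contraction of $[0,1]^n$. If $v_{\pi(i)}$ is an endpoint of some $I_a$, then $v_i\in\{0,1\}$, and the whole cycle lies in $\{0,1\}$. Hence each $v_{\pi(i)}$ belongs to a single $I_a$, and $Sv_{\pi(i)}=v_i$. A configuration with multiplicities $m_u$ can be labelled in $n!/\prod m_u!$ ways. Each labelling is compatible with $\prod m_u!$ permutations, and $d$ is then determined. This gives $n!$ pairs, so there are $r^n$ configurations.

The points of a configuration lying in $I_a$ are the $\psi_a(u_j)$ with $b_j=a$, in increasing or decreasing order of $j$. Counting them gives $H\circ\psi_a=(\Lambda_aB)\circ H$ on $\mathcal D$, which is (4). It also shows that $u_{\pi_b(j)}=\psi_{b_j}(u_j)$ for a permutation $\pi_b$ depending only on $b$. Thus $b$ determines the configuration, and the injection into $A^n$ is onto by cardinality. ■

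**Proof of Theorem 1.** We identify a configuration with its marks and put $g(t)=\sqrt n\,(H(t)-t)$. Fix $\delta=n^{-3/4}$. The intervals between consecutive points of $\mathcal D(\delta)$ are called *cells*. On a cell $I$ with midpoint $t_I$, let $p_a^*=p_a(t_I)$. With $x_j=(j-\frac12)/n$ and a normalizing constant $z_n$, define two probabilities on $A^n$:

$$P_n(b)=\frac1{z_n}\prod_{j}p^*_{b_j}(u_j),\qquad Q_n(b)=\prod_jp_{b_j}(x_j).$$

They coincide when $T$ is of affine type. We compare the orbit with $P_n$, then $Q_n$ with a Gaussian process, and finally $P_n$ with $Q_n$.

**Lemma 2** *There is a coupling of $U_0$ with $b\sim P_n$ such that, for every $L\ge\log n$,*

$$\mathbb P\big(\|\alpha_n-g\|>CL/\sqrt n\big)\le e^{-L}+Cn^{-1/4}.$$

*The last term is absent if $T$ is of affine type.*

**Proof.** Let $Y_0$ be uniform and $Y_k=\psi_{\varepsilon_k}(Y_{k-1})$, where $\varepsilon_k=a$ with probability $p_a(Y_{k-1})$ given the past. Then $(Y_n,\dots,Y_1)$ has the law of $(U_0,\dots,U_{n-1})$. Replacing $p$ by $p^*$ costs at most $Cn\delta^2$ in relative entropy, hence $Cn^{-1/4}$ in total variation, and nothing in the affine case. From now on $(Y_k)$ is driven by $p^*$.

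Two cylinders are nested or have disjoint interiors. Therefore, off $\mathcal D\setminus\{0,1\}$,

$$p_a^*\text{ and }\log p_a^*\text{ oscillate by at most }C\rho^{|w|}\text{ on }I_w. \tag{5}$$

Couple two such chains, started outside $\mathcal D$, maximally at each step. When their last $j$ letters agree, the next letters differ with probability at most $\min(1-c,C\rho^j)$. The gap from one disagreement to the next is thus infinite with probability bounded below, and has an exponential tail when finite. Hence the time of the last disagreement has an exponential moment, uniformly in the starting points.

For $e\in A^m$, let $v_0=x$, $v_k=\psi_{e_k}(v_{k-1})$ and $\Pi_x(e)=\prod_{k\le m}p^*_{e_k}(v_{k-1})$. Let $x(e)$ be the starting point for which $v_m=v_0$, and put

$$\tau_m=\sum_e\Pi_{x(e)}(e),\qquad \nu_m(e)=\Pi_{x(e)}(e)/\tau_m.$$

By Lemma 1, $P_n$ can be sampled as follows. Draw $\pi$ with probability $\prod\tau_m/(n!\,z_n)$, the product being over its cycle lengths. Then give each cycle an independent word with law $\nu_m$, and take the corresponding periodic points.

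Fix $x\notin\mathcal D$ and put $D(e)=\Pi_{x(e)}(e)/\Pi_x(e)$. By (5), $|\log D|\le C$, and

$$|D(e)-D(e')|\le C(\rho^k+\rho^l) \tag{6}$$

if $e$ and $e'$ share their first $k$ and last $l$ letters. In particular $c\le\tau_m\le C$ and $z_n\ge\tau_n/n$. The number of cycles of a uniform permutation has generating function $s(s+1)\cdots(s+n-1)/n!$. So the number $N$ of cycles of $\pi$ satisfies $\mathbb Ee^N\le n^C$.

Next,

$$\nu_m(e_k=a\mid e_1,\dots,e_{k-1})=p_a^*(v_{k-1})\,\frac{\mathbb E_{\Pi_x}(D\mid e_1,\dots,e_{k-1},a)}{\mathbb E_{\Pi_x}(D\mid e_1,\dots,e_{k-1})}.$$

The fraction is bounded below. By (6) and the coupling of two chains, it equals $1+O(\theta^k+\theta^{m-k})$.

Draw $\pi$ and split the times $1,\dots,n$ into consecutive stretches, one for each cycle. On each stretch, take for $x$ the current state of $Y$, and couple the word of the cycle with the $\varepsilon_k$ maximally, letter by letter. At position $k$, after $j$ consecutive agreements, a disagreement has probability at most $\min(1-c,C\theta^j+C\theta^{m-k})$. After each disagreement, the chance that it is the last of its stretch is therefore bounded below. Call a time a *break* if it starts a stretch or carries a disagreement. There are at most $CL$ breaks, except with probability $e^{-L}/2$.

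Let $j(k)$ be the time elapsed at $k$ since the last break. Both $Y_k$ and the corresponding periodic point lie in the cylinder of the word $\varepsilon_k\varepsilon_{k-1}\dots\varepsilon_{k-j(k)+1}$. Choose $k_1=O(\log n)$ with $n\rho^{k_1}\le1/4$, and fix $w\in A^{k_1}$. Call $k$ a *hit* if this word agrees with $w$ in its first $\min(j(k),k_1)$ letters. For $t\in I_w\setminus\mathcal D$, the number of hits bounds $\sqrt n\,|\alpha_n(t)-g(t)|$.

Given the past at a stopping time, a hit occurs at least $j_0$ steps later and before the next break with probability at most $\sum_{j=j_0}^n\rho^{\min(j,k_1)}$. This is at most $1/2$ for a suitable constant $j_0$. The number of hits between consecutive breaks is thus conditionally dominated by $j_0$ times a geometric variable. Chernoff's inequality and a union bound over the $r^{k_1}\le n^C$ words $w$ complete the proof. ■

Let $V$ be the hyperplane of vectors in $\mathbb R^r$ with zero sum. The matrix $\gamma(t)=\operatorname{diag}p(t)-p(t)p(t)^\top$ is uniformly positive definite on $V$, and inverses below are taken on $V$. For a standard Brownian motion $\beta$ in $\mathbb R^r$, put

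$$W(t)=\int_0^t\gamma^{1/2}\,d\beta\in V,\qquad\Gamma(t)=\int_0^t\gamma .$$

Linearizing (4) leads to the equation

$$G(\psi_a(t))=\psi_a'(t)G(t)+\Lambda_aW(t). \tag{7}$$

Its right-hand side defines a contraction on the continuous functions vanishing at $0$ and $1$. So it has a unique such solution $G$, and $\|G\|\le C\|W\|$.

**Lemma 3** *There is a coupling $\mathbf Q_n$ of $b\sim Q_n$ with a copy of $G$ such that, for every $L\ge\log n$, on an event $\Omega_L$ of probability at least $1-e^{-L}$,*

$$\|g-G\|\le CL/\sqrt n,\qquad \operatorname{osc}(G,I_w)\le C\sqrt{L\lambda_w}\ \text{ whenever }\lambda_w\ge1/n .$$

**Proof.** We use the following case of a theorem of Zaitsev [16]. Take $n$ independent centered vectors in a fixed Euclidean space, bounded by $2$, whose covariances are at least $c$ times the identity. They can be coupled with independent centered Gaussian vectors having the same covariances so that, for every $L\ge\log n$, the maximal distance between partial sums exceeds $CL$ with probability at most $e^{-L}$.

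Apply this in $V$ to the vectors $(\mathbf 1\{b_j=a\}-p_a(x_j))_a$, and realize the Gaussian vectors through increments of $\beta$. Since $p$ and $\gamma^{1/2}$ are Lipschitz, we get, except with probability $e^{-L}/2$,

$$\|\sqrt n(B-F)-W\|\le CL/\sqrt n. \tag{8}$$

In (4), this process is evaluated at $H(t)$ and not at $t$. We therefore build a second copy $\widetilde W$ of $W$, with $\widetilde W(t)$ close to $W(H(t))$.

*Construction.* Put $\widehat H(0)=0$, $\widehat H(1)=1$ and, recursively,

$$\widehat H(\psi_a(t))=\psi_a(\widehat H(t))+n^{-1/2}\Lambda_aW(\widehat H(t)). \tag{9}$$

First read $W(1)$. Then treat the words in order of nonincreasing $\lambda_w$, so that each comes after its proper subwords. Let $t_0<\dots<t_r$ be the division points of $w$. By (9), the numbers $s_i=\widehat H(t_i)$ are determined by values of $W$ already read. If they are not strictly increasing, stop for good. Otherwise read $W(s_1),\dots,W(s_{r-1})$.

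By induction, no point of $(s_0,s_r)$ has been read before, and $W$ is conditionally a Gaussian bridge on that interval. Hence

$$W(s_i)=W(s_0)+M_i(s)\,W[s_0,s_r]+\big(\Sigma(s)^{1/2}Z_w\big)_i,\qquad 0<i<r. \tag{10}$$

Here $M_i(s)=\Gamma[s_0,s_i]\,\Gamma[s_0,s_r]^{-1}$, the matrix $\Sigma(s)$ is the covariance of the bridge, and $Z_w$ is standard normal in $V^{r-1}$, independent of all earlier readings. If the procedure stops, take fresh independent normal vectors for the remaining $Z_w$.

Set $\widetilde W(0)=0$ and $\widetilde W(1)=W(1)$. Define $\widetilde W$ on $\mathcal D$ by (10), with $t$ in place of $s$ and the *same* $Z_w$. This is Lévy's construction, so $\widetilde W$ extends to a copy of $W$. Let $G$ solve (7) with $\widetilde W$. None of this depends on $L$.

Let $\Omega_L$ be the event on which the following three conditions hold:

- the bound (8);
- all increments of $W$ and $\widetilde W$ over intervals $I$ are at most $C\sqrt{L(|I|+1/n)}$;
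- $\sum_{v\text{ prefix of }w}|Z_v|^2\le CL$ whenever $\lambda_w\ge1/n$.

The last condition concerns $O(n\log n)$ words of length $O(\log n)$. Gaussian and chi-square tail bounds give $\mathbb P(\Omega_L)\ge1-e^{-L}$. We now work on $\Omega_L$.

Write $o_v=\operatorname{osc}(G,I_v)$. For $\lambda_v\ge1/n$, equation (7) gives

$$o_{av}/\lambda_{av}\le(1+C\lambda_v)\,o_v/\lambda_v+C\sqrt{L/\lambda_v}.$$

Iterating over the suffixes of $w$ and using (3) proves the oscillation bound.

Let $K$ be a large constant. If $KL>n$, the bound on $\|g-G\|$ follows from $\|g\|\le\sqrt n$ and $\|G\|\le C\sqrt L$. So assume $KL\le n$. By (9) and contraction,

$$|\widehat H(t)-t|\le C\sqrt{L/n}\quad\text{wherever }\widehat H\text{ is defined.} \tag{11}$$

*Distortion of the cylinders.* Fix $\vartheta\in(\sqrt\rho,1)$. For $w=a_1\dots a_k$ with $\lambda_w\ge KL/n$, put

$$\zeta_w=\vartheta^k\sqrt L+\sum_{0\le i\le j\le k}\vartheta^{\,i+k-j}\,|Z_{a_{i+1}\dots a_j}| .$$

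For a subword $v$ of $w$, we have $\zeta_v\le\vartheta^{|v|-|w|}\zeta_w$. By the Cauchy–Schwarz inequality and the third condition, applied to each suffix of $w$,

$$\sum_{v\text{ prefix of }w}\zeta_v^2\le CL+C\sum_i\vartheta^i\sum_{j\ge i}|Z_{a_{i+1}\dots a_j}|^2\le CL. \tag{12}$$

Let $J_v$ be the interval whose endpoints are the images under $\widehat H$ of those of $I_v$, and put $\eta_v=|\widehat H[I_v]/\lambda_v-1|$. We claim that the procedure does not stop while $\lambda_w\ge KL/n$, and that for every $a$,

$$\eta_{wa}\le\frac{C\zeta_w}{\sqrt{n\lambda_w}}\le\frac12,\qquad |W[J_{wa}]|\le C\sqrt{\lambda_w}\,\zeta_w . \tag{13}$$

Suppose this holds for the words preceding $w$. By (9),

$$\widehat H[I_{a'v}]=\int_{J_v}p_{a'}+n^{-1/2}W_{a'}[J_v],$$

whereas $\lambda_{a'v}=\int_{I_v}p_{a'}$. When $\eta_v\le1/2$, this and (11) give

$$\eta_{a'v}\le\eta_v+C\sqrt{L/n}+\frac{C|W[J_v]|}{\sqrt n\,\lambda_v}.$$

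Summing over the proper suffixes of $wa$, and using (3) and $\sqrt\rho<\vartheta$, we obtain

$$\eta_{wa}\le C(|w|+1)\sqrt{L/n}+C\sum_{v\text{ proper suffix of }w}\frac{\zeta_v}{\sqrt{n\lambda_v}}\le\frac{C\zeta_w}{\sqrt{n\lambda_w}}.$$

By (12), this is at most $C/\sqrt K$, hence at most $1/2$ for $K$ large. So the $s_i$ increase, and (10) yields

$$\Gamma[J_{wa}]^{-1}W[J_{wa}]=\Gamma[J_w]^{-1}W[J_w]+O\big(|Z_w|/\sqrt{\lambda_w}\big).$$

Summing over the prefixes of $w$ gives the second bound in (13). That bound uses only $\eta\le1/2$, so the constants do not grow during the induction and do not depend on $K$.

*Comparison of the two copies.* Both $M_i(s)$ and $\Sigma(s)^{1/2}/\sqrt{\lambda_w}$ are smooth functions of the matrices $\Gamma[J_{wa}]/\lambda_w$. These range over a fixed compact convex set of positive definite matrices. By (11) and (13), they differ from $\Gamma[I_{wa}]/\lambda_w$ by $O(\zeta_w/\sqrt{n\lambda_w})$. Put $E(t)=W(\widehat H(t))-\widetilde W(t)$. Subtracting the two versions of (10) gives

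$$E(t_i)=(\mathrm{Id}-M_i(t))E(t_0)+M_i(t)E(t_r)+O(\zeta_w^2/\sqrt n).$$

Since $\gamma$ is Lipschitz, $M_i(t)$ is within $C\lambda_w$ of $(t_i-t_0)/\lambda_w$ times the identity. The norms of the two matrices therefore add up to at most $1+C\lambda_w$. The product of these factors over the prefixes of a word is bounded. By (12), $|E|\le CL/\sqrt n$ on $\mathcal D(KL/n)$.

Now expand $\psi_a$ to first order in (9), use (11), and subtract (7). By contraction,

$$|\widehat H(t)-t-n^{-1/2}G(t)|\le CL/n\quad\text{on }\mathcal D(KL/n).$$

Let $\mu$ be the maximum of $|H-\widehat H|$ on this set. From (4), (8), (9) and the bound on the increments of $W$,

$$\mu\le\rho\mu+CL/n+C\sqrt{L(\mu+1/n)/n},$$

so $\mu\le CL/n$. Between consecutive points of $\mathcal D(KL/n)$, the function $H$ is monotone and $G$ oscillates by at most $CL/\sqrt n$. The Lemma follows. ■

Let $\mathbf P_n$ be the law of $(b,G)$ with density $P_n(b)/Q_n(b)$ with respect to $\mathbf Q_n$.

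**Lemma 4** *There is a measurable $\Psi\ge0$, not depending on $n$, such that $\mathbb E\Psi(G)=1$ and $\mathbf P_n-\Psi(G)\mathbf Q_n\to0$ in total variation.*

**Proof.** Take $L=(\log n)^2$ and $n$ large. The *block* of a cell $I=[y,y']$ is the set of ranks $j$ with $u_j\in I$, that is, with $H(y)<j/n\le H(y')$. The mean of $x_j$ over a nonempty block is $m_I=(H(y)+H(y'))/2$. With $l_a=\log p_a$, we have

$$z_nP_n(b)/Q_n(b)=e^{\ell_n-R_n},$$

$$\ell_n=\sum_I\sum_{u_j\in I}\big(l_{b_j}(t_I)-l_{b_j}(m_I)\big),\qquad R_n=\sum_I\sum_{u_j\in I}\big(l_{b_j}(x_j)-l_{b_j}(m_I)\big).$$

*The term $\ell_n$ is nearly quadratic.* Let $\iota=\sum_a(p_a')^2/p_a$, and let $\bar f_I$ be the average of $f$ at the two endpoints of $I$. Define

$$q_n(f)=\frac12\sum_I|I|\,\iota(t_I)\bar f_I^{\,2}-\sum_{I,a}l_a'(t_I)\,\bar f_I\,f[\psi_aI].$$

Call $f$ a *proxy* for $b$ if

$$\|f-g\|\le L^2/\sqrt n,\qquad\|f\|\le L,\qquad\sum_I\Big(f[I]^2+\sum_af[\psi_aI]^2\Big)\le L^2 .$$

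On $\Omega_L$, the process $G$ is a proxy. In the coupling of Lemma 2, $\alpha_n$ is a proxy with probability tending to one. We claim that for every proxy,

$$\ell_n=q_n(f)+O(L^3n^{-1/8}). \tag{14}$$

Indeed, $m_I=t_I+\bar g_I/\sqrt n$. The block of $I$ contains $n|\psi_aI|+\sqrt n\,g[\psi_aI]$ marks equal to $a$, and $|\psi_aI|=|I|(p_a(t_I)+O(\delta^2))$. Since $\sum p_a=1$,

$$\sum_ap_a(t)\big(l_a(t)-l_a(t+s)\big)=\tfrac12\iota(t)s^2+O(|s|^3).$$

Therefore

$$\ell_n=q_n(g)+O\Big(\sqrt n\,\delta^2\|g\|+n^{-1/2}\|g\|^3+n^{-1/2}\|g\|^2\sum_{I,a}|g[\psi_aI]|\Big).$$

There are $O(1/\delta)$ cells. So $\sum|f[I]|$, $\sum|f[\psi_aI]|$ and the same sums for $g$ are $O(L\delta^{-1/2})$. Replace $g$ by $f$ first in the factors $\bar g_I$, and then, after summation by parts, in the increments. Each replacement costs $O(L^3/\sqrt{n\delta})$. This proves (14).

We also have

$$\mathbb E|q_n(\alpha_n)|\le C\log n. \tag{15}$$

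The first sum in $q_n(\alpha_n)$ has bounded expectation. For fixed $a$, the second has the form $\sum_k\xi_k(y_k-y_{k-1})$, with $k$ numbering the cells. By (1), $\xi_k$ and $y_k$ are bounded in $L^2$, and their increments between indices $k$ and $k'$ have second moments at most $C\delta|k-k'|$. For a range of indices starting at $k$, consider $\sum_j(\xi_j-\xi_k)(y_j-y_{j-1})$. It equals the analogous sums over the two halves of the range, plus one product of an increment of $\xi$ with an increment of $y$. Each of the $O(\log n)$ rounds of halving thus contributes at most $C$ in $L^1$, which gives (15).

*The term $R_n$ is negligible.* Put $\kappa=n^2\sum_IH[I]^4$. For a proxy $f$, we have $\kappa\le C\sum_If[I]^4+o(1)$, because $n^2\delta^3\to0$. On $\Omega_L$, $\sum G[I]^4\le CL^2\delta$. Also $\sum\alpha_n[I]^2$ is bounded in mean, and $\max_I|\alpha_n[I]|\to0$ in probability by weak convergence. Hence $\kappa\to0$ in probability under both $Q_n$ and $P_n$.

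Permuting marks inside blocks leaves $B$ unchanged at the points $H(t)$, $t\in\mathcal D(\delta)$. By induction in (4), it leaves $H$ unchanged on $\mathcal D(\delta)$, and hence preserves the blocks and $\kappa$. These permutations thus partition $A^n$ into classes. On each class, $P_n$ is uniform and $Q_n$ is proportional to $e^{R_n}$.

Under the uniform law on a class, the blocks contribute independently to $R_n$. The contribution of $I$ is bounded by $CnH[I]^2$. Its mean is $O(nH[I]^3)$, since the marks of the block are identically distributed and $\sum(x_j-m_I)=0$. Hoeffding's lemma gives

$$\mathbb Ee^{sR_n}\le\exp\big(C|s|\sqrt\kappa+Cs^2\kappa\big),\qquad s\in\mathbb R .$$

So $e^{R_n}\to1$ in $L^2$ of the uniform law as $\kappa\to0$. It follows that $R_n\to0$ in probability under both $P_n$ and $Q_n$.

*The Gaussian quadratic form converges.* Let $G$ solve (7). Then $G[\psi_aI]=W_a[I]+(p_aG)[I]$. As $\sum_al_a'p_a=0$ and $\sum_al_a'p_a'=\iota$,

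$$q_n(G)=-\sum_I\bar G_I\,\langle l'(t_I),W[I]\rangle-\frac12\sum_I|I|\,\iota(t_I)\bar G_I^{\,2}+O(\delta\|G\|^2).$$

The second sum is a Riemann sum and converges in $L^2$. For the first, write $G(t)=\int\langle k_t,d\beta\rangle$. Iterating (7) shows that $k_t(s)$ is bounded, and $t\mapsto k_t$ is continuous in $L^2$ because $G$ is continuous. The first sum therefore has bounded mean. After centering, it is a double Wiener integral, whose kernel converges in $L^2$ to $k_t(s)\otimes\gamma^{1/2}(t)l'(t)$. Consequently

$$q_n(G)=c_n+\chi_n,$$

where the constants $c_n$ are bounded, and the $\chi_n$ belong to the second Wiener chaos and converge in $L^2$ to some $\chi=\chi(G)$.

For every $u>0$,

$$\sup_n\mathbb E\big(e^{2\chi_n};\,\|G\|\le u\big)<\infty. \tag{16}$$

To see this, choose $m$ so that $\chi_n-\chi_m$ has small $L^2$ norm for all $n\ge m$. Diagonalizing this quadratic form gives $\mathbb Ee^{2(\chi_n-\chi_m)}\le2$. Each $\chi_k$ with $k\le m$ is a polynomial in finitely many values of $G$, hence bounded on $\{\|G\|\le u\}$.

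*Conclusion.* Put $\epsilon_n=\ell_n-R_n-q_n(G)$. By (14), $\epsilon_n\to0$ in $\mathbf Q_n$-probability. So $\ell_n-R_n$ is tight under $Q_n$, and $z_n\ge c$. Under $P_n$, (14) and (15) give $\ell_n-R_n=O_P(\log n)$. Hence

$$\mathbf P_n(\Omega_L^c)\le P_n(\ell_n-R_n>L/2)+Ce^{L/2}e^{-L}\to0 .$$

Thus $\epsilon_n\to0$ in $\mathbf P_n$-probability too. Moreover $\|G\|$ is tight under $\mathbf P_n$, since $\|g\|$ is tight by Lemma 2.

With $z_n'=z_ne^{-c_n}$, we have $d\mathbf P_n/d\mathbf Q_n=e^{\chi_n+\epsilon_n}/z_n'$. The uniform integrability provided by (16) gives

$$z_n'\,\mathbf P_n\big(\|G\|\le u,\ |\epsilon_n|\le1\big)\longrightarrow\mathbb E\big(e^{\chi};\,\|G\|\le u\big)<\infty .$$

The lower limit of the probability on the left tends to $1$ as $u\to\infty$. Therefore $\mathbb Ee^\chi<\infty$ and $z_n'\to\mathbb Ee^\chi$. Put $\Psi=e^\chi/\mathbb Ee^\chi$. Then $d\mathbf P_n/d\mathbf Q_n-\Psi(G)$ has mean zero and tends to zero in $\mathbf Q_n$-probability. Its negative part is dominated by $\Psi(G)$, which is integrable and has a fixed law. So it tends to zero in $L^1$. ■

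We can now finish the proof of Theorem 1. Glue the coupling of Lemma 2 to $\mathbf P_n$ along $b$. By Lemmas 3 and 4, $\mathbf P_n(\Omega_{\log n})\to1$. Hence $\|\alpha_n-G\|\le C\log n/\sqrt n$ with probability tending to one. By Lemma 4, the law of $G$ under $\mathbf P_n$ converges in total variation to a fixed law. After modifying $G$ on an event of vanishing probability, we may assume that it has exactly that law. This law is then the weak limit of $\alpha_n$, so it is the law of $\mathbb G$.

If $T$ is of affine type, then $\mathbf P_n=\mathbf Q_n$ and no modification is needed. Lemmas 2 and 3 with $L=\log n+x$ give the exponential inequality. ■

The two remaining statements depend on the modulus of continuity of $\mathbb G$. Put $\omega(h)=\sqrt{2h\log(1/h)}$.

**Lemma 5** *As $h\to0$, $\sup_{|I|\le h}|\mathbb G[I]|\le(1+o_P(1))\,\omega(h)$. If $\mathcal J_h$ is a family of nonoverlapping subintervals of $[0,1]$ with lengths in $[h,2h]$, covering a fixed nondegenerate interval $J$, then*

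$$\min_{I\in\mathcal J_h}\mathbb G[I]\le-(1+o_P(1))\,\omega(h).$$

**Proof.** By (1) and (2), $\mathbb E\,\mathbb G[I]^2\le C|I|$. Fix $\varepsilon>0$ and $k_0$ with $\theta^{k_0}\le\varepsilon$. Suppose that $I,I'$ have lengths at most $2h$, and that $I\cap S^{-k}I'$ and $I'\cap S^{-k}I$ are empty for $1\le k\le k_0$. For small $h$, (1) and (2) give

$$\mathbb E\,\mathbb G[I]\mathbb G[I']=|I\cap I'|+O(\varepsilon h). \tag{17}$$

If $|I|\le h$ and $I$ meets $S^{-k}I$ for some $1\le k\le k_0$, then by contraction $I$ lies within $Ch$ of one of finitely many periodic points. By Dudley's entropy bound, these intervals contribute $O_P(\sqrt h)$ to the supremum. For the other intervals, move the endpoints inwards to the grid $\varepsilon h\mathbb Z$. By the same bound and Gaussian concentration, this costs at most $C\sqrt\varepsilon\,\omega(h)$ with probability tending to one. There remain $O(\varepsilon^{-2}h^{-1})$ increments, with variances at most $(1+C\varepsilon)h$ by (17). A union bound gives the first assertion.

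Near a nonperiodic point outside $\mathcal D$, choose a subinterval $J'$ of $J$ disjoint from $S^{-k}J'$ for $1\le k\le k_0$. It contains of order $1/h$ members of $\mathcal J_h$. By (17), their increments have variances at least $(1-C\varepsilon)h$ and correlations at most $C\varepsilon$. Slepian's comparison with equicorrelated variables gives the second assertion. ■

**Proof of Theorem 2.** As in the independent case, we use the fact that counts are nonnegative. This gives $2\Delta_n\ge-\sqrt n\,\mathbb G[I]-n|I|$ for every interval $I$. Apply Lemma 5 to intervals of length $h=\log n/(2n)$. Since $\sqrt n\,\omega(h)\sim\log n$, we get $2\Delta_n\ge(\frac12+o_P(1))\log n$. ■

**Proof of Corollary 1.** Extend $\phi$ to the line as a distribution function, and let $I(x)=\phi([x-h_n/2,x+h_n/2])$. In the coupling of Theorem 1,

$$\Big|\phi_n'(x)-\mathbb E\phi_n'(x)-\frac{\mathbb G[I(x)]}{\sqrt n\,h_n}\Big|\le\frac{2\Delta_n}{nh_n}.$$

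The assumptions imply $\log n=o(\sqrt n\,\omega(h_n))$, so the right-hand side is negligible. We have $|I(x)|\le\|\phi'\|h_n$ everywhere. For each $\varepsilon>0$, we have $|I(x)|\ge(1-\varepsilon)\|\phi'\|h_n$ on a fixed interval near a maximum of $\phi'$, for $n$ large. The two parts of Lemma 5 give the upper and lower bounds. ■

It is worth noting where the logarithmic order comes from. Replacing $W(H(t))$ by $W(t)$ would lead to an error of order $n^{1/4}$, up to logarithms, as in the Bahadur–Kiefer theorem. Lemma 3 avoids this because, by (4), the empirical measure of the cylinders of one generation is determined by the marks counted in the preceding generation. The random change of time is therefore known one generation in advance, and can be undone at a bounded average cost per generation.

Three restrictions remain. The coupling is built separately for each $n$, so we do not obtain an approximation by a single Kiefer process. The exponential inequality is proved only for maps of affine type, because Lemma 4 is asymptotic. Finally, the argument uses that the branches are full and finite in number.
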